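# Classifying the Backbones of Unification Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trautwein exhibited one regular grammar whose recognition problem becomes NP-hard when path equations are attached to its rules. We determine what path equations can do to an arbitrary context-free grammar, the *backbone*, provided that its start symbol occurs in no right-hand side. A combinatorial condition divides the backbones into four types. Over a backbone of type I, every unification grammar is recognized in polynomial time. Over a backbone of type II or III, the recognition problems are, up to polynomial-time equivalence, exactly the tally sets in NP or exactly the sets in NP, respectively. Over a backbone of type IV they are, up to computable equivalence, exactly the recursively enumerable sets. Two attributes suffice. Unless P = NP, a backbone without detours therefore carries an NP-hard grammar if, and only if, it has type III.

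For type I backbones that are finite automata, we also bound the exponent of the running time outside a bounded set of words, in terms of a degree of ambiguity. This bound is optimal for all such backbones of positive degree if, and only if, circuit satisfiability admits no exponential speed-up over exhaustive search.

## 1 Introduction

The cost of adding features to a phrase structure grammar has been studied for over forty years. Berwick [Ber82] proved NP-hardness for lexical-functional grammars, and Johnson [Joh88] proved undecidability for attribute-value grammars. Trautwein [Tra95] showed that a fixed regular backbone without detours, annotated with conjunctions of path equations, can generate an NP-complete language. Torenvliet and Trautwein [TT95] obtained every language in NP by allowing derivations of polynomial length. In each of these results, the backbone is designed for the proof.

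In the other direction, tractable classes have been found by restricting the annotations [FW08, WK20]. It has also long been understood that a backbone with many parse trees can make the feature component expensive [MK93]. However, we know of no earlier work that says which backbones can be made hard.

This paper answers that question for all context-free backbones, under the usual convention that the start symbol occurs in no right-hand side. The backbone is given to us. We may not add a rule or a nonterminal, and each rule receives a single conjunction of equations.

First, we show that only four situations occur (Theorem 4.6).

| Type of backbone | Recognition problems of its annotations |
|---|---|
| I | all in P |
| II | exactly the tally sets in NP, up to polynomial-time equivalence |
| III | exactly the sets in NP, up to polynomial-time equivalence |
| IV | exactly the r.e. sets, up to computable equivalence |

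Trautwein's backbone, placed under a new start symbol, is one example of type III. Thus his existence theorem becomes a criterion. For backbones without detours the criterion is sufficient for NP-hardness, and it is necessary unless P = NP.

Second, we look inside type I. For backbones that are finite automata we define a degree $\kappa$, and we recognize every annotation in time $O(n^{\kappa+1}\log n)$ outside a bounded set of words. We prove that the exponent is optimal for all these backbones with $\kappa\ge1$ exactly if a hypothesis on circuit satisfiability holds (Theorem 5.3).

Several ingredients are known. The counting behind our upper bounds is due to Wich [Wic00], Ginsburg and Spanier [GS64], and Weber and Seidl [WS91]. That unification can compute without disjunction is known from [DKM84], and from the universality of a single binary Horn clause [DLRW94]. Our selectors are a term version of Church's Booleans, each used once, as in [Mai04]. What we add is a real-time simulation that fits on any backbone, and the classification that follows from it.

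Section 2 fixes the terminology. Section 3 defines the types and proves the upper bounds, and Section 4 shows that these bounds are attained. Section 5 treats exponents, and Section 6 concludes.

## 2 Preliminaries

**Complexity theory.** Two sets are *equivalent* if each has a polynomial-time many-one reduction to the other. A reduction may also answer directly, so all sets in P are equivalent. *Computable equivalence* is defined in the same way, without the time bound.

A *tally set* is a subset of $1^*$. If some tally set is NP-hard, then P = NP [Ber78]. All tally sets in NP are in P if, and only if, E = NE [Boo74]. Here E and NE denote deterministic and nondeterministic time $2^{O(n)}$.

A set of words is *bounded* if it is contained in $u_1^*\cdots u_j^*$ for some nonempty words $u_1,\dots,u_j$. Bounded sets are closed under finite unions, products and taking factors. They contain only polynomially many words of each length.

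**Feature theory.** We use the theory of [Tra95, Section 3], which goes back to [Smo92]. A *formula* is a conjunction of equations $ps\doteq qt$. Here $s,t$ are variables or constants, and $p,q$ are sequences of attributes, applied from right to left.

A *feature graph* is a finite acyclic directed graph in which each node has at most one outgoing edge for each attribute. The constants are distinct nodes without outgoing edges. A formula is *satisfiable* if its variables can be mapped into a feature graph so that, in every equation, both paths exist and end in the same node.

For a fixed set of attributes, satisfiability of a formula of size $m$ is decidable in time $O(m\log m)$ on a random access machine, by the union-find method of [Hue76]. One creates the nodes along all paths and merges the two ends of each equation. Whenever two merged classes have edges with the same attribute, one merges their targets. Finally one tests for clashes and cycles.

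**Unification grammars.** A *backbone* $B$ is a context-free grammar whose start symbol $S$ occurs in no right-hand side, and in which every nonterminal occurs in some complete derivation. Different rules may have the same two sides. A disjunctive annotation is therefore covered by repeating a rule.

Unless another root is mentioned, a *tree* is a derivation tree with root $S$ and a terminal yield. The *code* of a tree $t$ is the sequence of its rules in preorder, and $|t|$ is the length of the code.

**Definition 2.1.** An *annotation* $G$ of $B$ assigns to each rule
$$X_0\to w_0X_1w_1\cdots X_kw_k\qquad(w_i\text{ terminal words})$$
one formula in the variables $x_0,\dots,x_k$. In a tree, every nonterminal node has its own variable, and every rule application contributes the corresponding instance of its formula. The tree is *consistent* if the conjunction of these instances is satisfiable. The language $L(G)$ is the set of yields of consistent trees.

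In every recognition problem below the grammar is fixed, and the input is a word.

The convention on $S$ lets an annotation impose a condition on the root. It can always be met by adding one rule, but it cannot be omitted. With the rules $S\to aS\mid S\mid\epsilon$, every subtree of a consistent tree is again a consistent tree. Every annotation then generates $a^*$ or a finite set, whereas the same rules under a new start symbol will turn out to give undecidable sets.

## 3 Four types of backbone

We first define the types by the ways in which trees can be pumped. Then we derive an upper bound for each type.

**The types formally.** A *loop* at $X$ is a derivation tree of $X\Rightarrow^+uXv$, where $u,v$ are terminal words. The unexpanded leaf $X$ is its *hole*, and $(u,v)$ is its *yield*. Its *code* is the pair $(l,r)$ of rule sequences before and after the hole in preorder. A loop is determined by its code. A loop with yield $(\epsilon,\epsilon)$ is a *detour*.

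The product $\alpha\alpha'$ of two loops at $X$ is obtained by putting $\alpha'$ into the hole of $\alpha$. Its yield is $(uu',v'v)$ and its code is $(ll',r'r)$.

**Definition 3.1.** A nonterminal is

- *idle* if it has a detour;
- *pumpable* if it has a loop that is not a detour;
- *forking* if it has two different loops with the same yield, other than $(\epsilon,\epsilon)$;
- *rich* if it has loops with yields $(u,v)$ and $(u',v')$ such that $uu'\ne u'u$ or $vv'\ne v'v$.

Forking nonterminals and rich nonterminals are pumpable. Informally, a rich nonterminal can write information into the word. A forking nonterminal can make a guess that the word does not show.

**Definition 3.2.** A backbone has

- *type IV* if some tree contains an idle and a pumpable nonterminal;
- *type III* if it does not have type IV, and some tree contains a forking and a rich nonterminal;
- *type II* if it has neither of these types, and some nonterminal is forking;
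- *type I* otherwise.

In the first two clauses, the two nonterminals may coincide.

**Examples.** Each of the following backbones also has the rule $S\to X$.

| Rules | Type |
|---|---|
| $X\to aX,\ X\to bX,\ X\to\epsilon$ | I |
| $X\to XX,\ X\to a$ | II |
| $X\to XX,\ X\to a,\ X\to b$ | III |
| $X\to aX,\ X\to X,\ X\to\epsilon$ | IV |

The union of the first two, with disjoint nonterminals below $S$, is exponentially ambiguous and generates all words over $\{a,b\}$. Yet it has type II, because no tree contains both a forking and a rich nonterminal.

The regular grammar in Table 1 of [Tra95] has no detours. Its start symbol has two loops with yield $(\sharp pp,\epsilon)$, one that passes through $F$ and one that does not. It also has loops with yields $(\sharp p,\epsilon)$ and $(\sharp\overline p,\epsilon)$. Under a new start symbol, it therefore has type III.

**Upper bounds.** For a set $U$ of nonterminals, a *$U$-tree* is a derivation tree with any root and a terminal yield, all of whose nonterminals lie in $U$. Parts 2 and 3 of the next lemma are from [GS64] and [Wic00], and the other parts are standard. We include the short proofs.

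**Lemma 3.1.**

1. If no member of $U$ is pumpable, the $U$-trees have finitely many yields.
2. If no member of $U$ is rich, the yields of the $U$-trees form a bounded set.
3. If no member of $U$ is idle or forking, the $U$-trees with a given yield can be listed in polynomial time.
4. If no member of $U$ is idle, a $U$-tree with a yield of length $n$ has $O(n+1)$ nodes.

**Proof.** We start with part 4. On a path from the root, two nodes with the same nonterminal have yields of different lengths. Hence subtrees with empty yield have bounded size, and each nonempty interval of the word is spanned by at most $|U|$ nonterminal nodes. The spanned intervals are nested or disjoint, so there are at most $2n$ of them. This proves part 4.

The other parts use induction on $|U|$. Let $t$ be a $U$-tree with root $X$, and let $t'$ be the subtree at a lowest occurrence of $X$. Then $t$ is $t'$, or $t$ is $t'$ inside a loop $\alpha$ at $X$. The subtrees at the nonterminal daughters of the root of $t'$ are $(U\setminus\{X\})$-trees.

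In part 1, the loop $\alpha$ contributes nothing to the yield, and the claim follows.

In part 2, the left components of the yields of all loops at $X$ commute pairwise. Hence they are powers of one word $u_X$ [LS62]. Likewise, the right components are powers of one word $v_X$. By induction the possible yields of $t'$ form a bounded set $Q_X$. The yield of $t$ lies in the bounded set $u_X^*Q_Xv_X^*$.

In part 3, let $a_U(n)$ be the largest number of $U$-trees with a common yield of length at most $n$. Fix the yield of $t$. The interval spanned by $t'$ determines the yield of $\alpha$. Since $X$ is neither idle nor forking, it determines whether $\alpha$ is present, and if so, $\alpha$ itself. So $t$ is determined by the top rule of $t'$, the intervals spanned by $t'$ and its daughters, and the subtrees at these daughters. If no right-hand side has more than $k$ nonterminals, then
$$a_U(n)\le O\big((n+1)^{2k+2}\big)\cdot\Big(1+\max_{X\in U}a_{U\setminus\{X\}}(n)\Big)^k .$$
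Thus $a_U$ is polynomially bounded. To list the trees, build all $U$-trees for all intervals of the word, applying rules until nothing new appears. There are polynomially many such trees, and by part 4 they have linear size. ∎

**Lemma 3.2.** Let $G$ be an annotation of a backbone $B$ that does not have type IV. Then $L(G)\in\mathrm{NP}$. If $B$ has type I, then $L(G)\in\mathrm P$. If $B$ has type II, then $L(G)$ is equivalent to a tally set in NP.

**Proof.** A tree with an idle nonterminal contains no pumpable one. By Lemma 3.1(1) such trees have finitely many yields, and we decide these words by a table. All trees of any other word have linear size. We can guess one and test its consistency, so $L(G)\in\mathrm{NP}$. In type I, Lemma 3.1(3) lets us list and test them all in polynomial time.

Let $B$ have type II. By Lemma 3.1(2), some set $R=u_1^*\cdots u_j^*$ contains the yields of all trees without rich nonterminals. If $w\notin R$, every tree of $w$ contains a rich nonterminal, and hence no forking or idle one. So such words are decided in polynomial time by Lemma 3.1(3).

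Let $\pi:\mathbb N^j\to\mathbb N$ be the iterated Cantor pairing, and put
$$T=\{1^{\pi(n_1,\dots,n_j)} : u_1^{n_1}\cdots u_j^{n_j}\in L(G)\}.$$
Then $T$ reduces to $L(G)$, so $T\in\mathrm{NP}$. Conversely, given $w$, we try all exponents up to $|w|$. If $w\in R$, this produces an equivalent instance of $T$. Otherwise we decide $w$ directly. ∎

## 4 The upper bounds are attained

When the backbone may be chosen freely, its nonterminals can be the states of a machine, and its rules can distinguish cases. Here both tasks must be done by equations. We first express a machine step by one fixed system of equations. Next we run the machine along an arbitrary tree. Finally we give the reductions.

### 4.1 A fixed formula for a machine step

It is convenient to work with terms. A *term* is $+$, or $-$, or a pair $\langle s,t\rangle$ of terms. We write $\langle t_1,\dots,t_k\rangle$ for $\langle t_1,\langle t_2,\dots,t_k\rangle\rangle$ when $k>2$. A *pattern* is a term that may contain variables.

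A *program* for $B$ assigns to each rule a finite system of equations between patterns. The system may use four *interface variables* for each of the nonterminal occurrences $X_0,\dots,X_k$, and any number of *local variables*. In a tree, each nonterminal node has its own interface variables, and each rule application has its own local variables. A tree is *solvable* if all its equations have a common solution in terms.

**Lemma 4.1.** For every program there is an annotation, with two attributes and two constants, whose consistent trees are exactly the solvable trees.

**Proof.** By adding local variables, we bring all equations into the forms $y=z$, $y=+$, $y=-$ and $y=\langle z,z'\rangle$. Take attributes $\mathsf{hd}$ and $\mathsf{tl}$, and write $x[j]$ for $\mathsf{hd}\,\mathsf{tl}^j x$. Replace the interface variables of $X_i$ by $x_i[0],\dots,x_i[3]$, and the local variables by $x_0[4],x_0[5],\dots$. Replace $y=\langle z,z'\rangle$ by $\mathsf{hd}\,y\doteq z\wedge\mathsf{tl}\,y\doteq z'$, and the remaining equality signs by $\doteq$.

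Given a solution, let the variable of a node denote $\langle t_0,\dots,t_m,+\rangle$, where the $t_j$ are the values of its interface and local variables. The subterms of these terms form a feature graph that satisfies the formulas.

Conversely, given such a graph, unfold each node into a term. The constants $+$ and $-$ unfold to themselves. Any other node unfolds to the pair of the unfoldings of its $\mathsf{hd}$- and $\mathsf{tl}$-successors, with $+$ for a missing successor. These terms solve all equations. ∎

We present a deterministic multitape Turing machine as a machine with $h\ge3$ stacks over an alphabet $\Gamma=\{1,\dots,g\}$, where $g\ge2$. Stack 1 holds the state, and each tape is split into two stacks with bottom marker $\bot$. Initially stack 1 holds $q_0$, stack 2 holds the input followed by $\bot$, and the other stacks hold $\bot$. If the top symbols form the word $a=a_1\cdots a_h$, one step replaces each $a_i$ by a word $\delta_i(a)$. No stack ever becomes empty. Halting configurations repeat, and the accepting state is called *yes*.

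The *selector* of a symbol $\gamma$ is the pattern
$$\sigma(\gamma)=\big\langle y_\gamma,\langle y_1,\dots,y_g\rangle\big\rangle,$$
with fresh variables at every use. If an instance of $\sigma(\gamma)$ equals $\langle e,\langle t_1,\dots,t_g\rangle\rangle$, then $e=t_\gamma$.

Put $[\epsilon\mid z]=z$ and $[\gamma w\mid z]=\langle\sigma(\gamma),[w\mid z]\rangle$. A term *represents* the word $w$ if it is an instance of $[w\mid z]$. It represents a configuration if it is an $h$-tuple whose components represent the stacks, read from the top.

**Lemma 4.2.** There is a finite system of equations $\mathrm{Step}(K,K')$, with local variables, such that the following holds for every configuration $C$ and its successor $C'$.

1. In any solution in which $K$ represents $C$, the term $K'$ represents $C'$.
2. Every term that represents $C'$ is the value of $K'$ in some solution in which $K$ represents $C$.

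**Proof.** We build a table of all possible successors. For $a\in\Gamma^h$, let
$$E_a=\big\langle[\delta_1(a)\mid z_1],\dots,[\delta_h(a)\mid z_h]\big\rangle .$$
These patterns share only the variables $z_1,\dots,z_h$. For a word $a$ of length less than $h$, let $E_a=\langle E_{a1},\dots,E_{ag}\rangle$. The system is
$$K=\big\langle\langle s_1,z_1\rangle,\dots,\langle s_h,z_h\rangle\big\rangle,\qquad e_0=E_\epsilon,$$
$$s_i=\langle e_i,e_{i-1}\rangle\quad(1\le i\le h),\qquad K'=e_h .$$
Let $C=(a_1w_1,\dots,a_hw_h)$ and $a=a_1\cdots a_h$. Then $C'=(\delta_1(a)w_1,\dots,\delta_h(a)w_h)$.

(1) Each $s_i$ is an instance of $\sigma(a_i)$, and each $z_i$ represents $w_i$. By induction on $i$, we have $e_i=E_{a_1\cdots a_i}$ in the solution. Hence $K'=E_a$, which represents $C'$.

(2) A term that represents $C'$ is an instance of $E_a$ in which each $z_i$ represents $w_i$. This gives values to the variables of $E_a$. Give the other variables of $E_\epsilon$ the value $+$. Put $e_i=E_{a_1\cdots a_i}$ and $s_i=\langle e_i,e_{i-1}\rangle$, and define $K$ by the first equation. All equations hold. Each $s_i$ is an instance of $\sigma(a_i)$, so $K$ represents $C$. ∎

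### 4.2 Combining a backbone and a machine

A tree now plays two roles. Its code is the input of the machine, and each of its rule applications pays for a constant number of steps.

**Lemma 4.3.** Let $B$ be any backbone, $M$ a deterministic multitape Turing machine, and $d\ge1$ an integer. There is an annotation of $B$, with two attributes and two constants, under which a tree $t$ is consistent if, and only if, $M$ accepts the code of $t$ within $d|t|$ steps.

**Proof.** By Lemma 4.1 it suffices to give a program. The interface variables of $X_i$ are $I_i,I_i',K_i,K_i'$. The first two form a difference list for the code, and the last two pass the configuration through the tree.

Consider a rule $\rho$ with $k\ge0$ nonterminal daughters. Write $I_{k+1}$ for $I_0'$ and $K_{k+1}$ for $K_0'$. Let $\mathrm{Step}^d$ be a chain of $d$ copies of $\mathrm{Step}$ with disjoint local variables. The equations of $\rho$ are
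$$I_0=[\rho\mid I_1],\qquad \mathrm{Step}^d(K_0,K_1),\qquad I_i'=I_{i+1},\quad K_i'=K_{i+1}\quad(1\le i\le k).$$
A rule with left-hand side $S$ also receives
$$I_0'=[\bot\mid z],\qquad K_0=\big\langle[q_0\mid z_1],\,I_0,\,[\bot\mid z_3],\dots,[\bot\mid z_h]\big\rangle,\qquad K_0'=\langle\langle\tau,z'\rangle,z''\rangle .$$
Here all the $z$'s are fresh, and $\tau=\langle+,\langle b_1,\dots,b_g\rangle\rangle$, where $b_{\mathit{yes}}=+$ and every other $b_\gamma$ is $-$. Note that $\tau$ is an instance of $\sigma(\gamma)$ exactly if $\gamma=\mathit{yes}$.

In a tree $t$, the last three equations occur at the root only. The equations for the $I$'s say precisely that $I_0$ at the root represents the code of $t$ followed by $\bot$. The equations for the $K$'s form one chain of $d|t|$ copies of $\mathrm{Step}$, leading from $K_0$ to $K_0'$ at the root.

*Only if:* In a solution, $K_0$ at the root represents the initial configuration. By Lemma 4.2(1), $K_0'$ represents the configuration after $d|t|$ steps. So $\tau$ is an instance of the selector of its state, and this state is *yes*.

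*If:* The configuration after $d|t|$ steps has state *yes*. Choose a representation of it with $\tau$ as the selector of the state. Apply Lemma 4.2(2) backwards along the chain. This solves all copies of $\mathrm{Step}$ and ends with a representation of the initial configuration. That representation supplies values for the $I$'s and for the remaining local variables, none of which occurs in the chain. ∎

### 4.3 The reductions

We will write an instance with the loops of a rich nonterminal, and a witness with the loops of a forking one. The next lemma makes both easy to read off. Two loops are *aligned* if the corresponding components of their yields, and of their codes, have equal lengths.

**Lemma 4.4.** A forking nonterminal that is not idle has aligned loops $\alpha_0,\alpha_1$, not detours, with equal yields and different codes. A rich nonterminal has aligned loops $\beta_0,\beta_1$ with different yields.

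**Proof.** The two products of any two loops at the same nonterminal are aligned. For a rich nonterminal, the two products of the loops in Definition 3.1 have different yields.

For a forking nonterminal, let $\alpha\ne\alpha'$ be as in Definition 3.1, and take $\alpha_0=\alpha\alpha'$ and $\alpha_1=\alpha'\alpha$. These have equal yields. Suppose that they are the same loop. Then $\alpha$ and $\alpha'$ arise by cutting this loop at two different nodes on the path to its hole. So one of them is the product of the other with a further loop. By comparing lengths of yields, that further loop is a detour, a contradiction. ∎

For a bit string $y=y_1\cdots y_m$ we write $\alpha_y=\alpha_{y_1}\cdots\alpha_{y_m}$, and we define $\beta_x$ in the same way.

**Lemma 4.5.** Let $B$ be a backbone and $A$ a set. In each of the following cases, $B$ has an annotation $G$ with two attributes and two constants as stated.

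1. If $B$ has type III and $A\in\mathrm{NP}$, then $L(G)$ is equivalent to $A$.
2. If $B$ has type II and $A$ is a tally set in NP, then $L(G)$ is equivalent to $A$.
3. If $B$ has type IV and $A$ is recursively enumerable, then $L(G)$ is computably equivalent to $A$.

**Proof.** *Type III.* Fix a tree with a node of a forking nonterminal and a node of a rich one. The forking nonterminal is not idle, since $B$ does not have type IV. For $x\in\{0,1\}^n$ and $y\in\{0,1\}^m$, form the tree $t(x,y)$ by inserting $\beta_x$ at the rich node and $\alpha_y$ at the forking node. If the nodes coincide, put $\beta_x$ on top.

The yield of $t(x,y)$ depends only on $x$ and $m$, and we call it $w(x,m)$. Its length is $c_0+c_1n+c_2m$ for constants with $c_1,c_2\ge1$.

Both the yield and the code of $t(x,y)$ consist of fixed strings and the left and right halves of the two insertions, in a fixed order. The loops are aligned, so the position of the $i$-th loop in any half is an affine function of $n$, $m$ and $i$. The yields of $\beta_0,\beta_1$ differ at a fixed offset, and so do the codes of $\alpha_0,\alpha_1$. Given $n$ and $m$, a Turing machine can therefore read $x$ from the yield and $y$ from the code in linear time. We apply the same procedure to arbitrary trees, reading 0 wherever a symbol is missing or fits neither loop.

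We may assume $A\subseteq\{0,1\}^*$. Choose $p(n)=(n+2)^j$ with $j\ge2$, and a deterministic verifier $V$ with running time $O(p(n))$, such that $x\in A$ exactly if $V$ accepts $(x,y)$ for some $y$ of length $p(|x|)$. On the code of a tree $t$, the machine $M$ acts as follows.

1. It computes the yield $w$, by carrying out the leftmost derivation on a stack.
2. It finds the $n$ with $|w|=c_0+c_1n+c_2p(n)$, and rejects if there is none.
3. It reads $x$ from $w$, and rejects unless $w=w(x,p(n))$.
4. It reads $y$ from the code, and runs $V$ on $(x,y)$.

Step 2 tries $O(\sqrt{|w|})$ candidates in binary arithmetic. Moreover $p(n)\le|w|=O(|t|)$. So $M$ halts within $d|t|$ steps for some constant $d$. Let $G$ be the annotation of Lemma 4.3.

If $t$ is consistent, its yield is $w(x,p(|x|))$ for some $x$, and $V$ has accepted a witness for this $x$. This holds whatever the shape of $t$. Conversely, if $x\in A$ has witness $y$, then $t(x,y)$ is consistent. Hence
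$$L(G)=\{w(x,p(|x|)) : x\in A\}.$$
The map $x\mapsto w(x,p(|x|))$ is injective. It can be computed and inverted, and its range can be recognized, in polynomial time. So $L(G)$ is equivalent to $A$.

*Type II.* Fix a tree with a forking nonterminal, which again is not idle. Repeat the construction without the loops $\beta$, and with $x=1^n$. Now $c_1=0$, but the length $c_0+c_2p(n)$ still determines $n$, and hence $x$.

*Type IV.* We may assume $A\subseteq\mathbb N$. Fix a tree with a pumpable and an idle nonterminal. Insert $n$ copies of a loop that is not a detour at the former, and $m$ copies of a detour at the latter. The yield $w(n)$ does not depend on $m$, and its length determines $n$.

Let $M$ compute the yield, reject unless it is some $w(n)$, and then run a semi-decision procedure for $n\in A$. For a suitable $d$, the work before this procedure takes at most $(d-1)|t|$ steps. That leaves at least $|t|$ steps, and $|t|\ge m$ for the trees just described. Since $m$ is arbitrary, Lemma 4.3 gives $L(G)=\{w(n):n\in A\}$. ∎

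Every annotation generates a recursively enumerable language, because trees can be enumerated and tested. Lemmas 3.2 and 4.5 therefore prove our main result.

**Theorem 4.6.** Let $B$ be a backbone, that is, a reduced context-free grammar whose start symbol occurs in no right-hand side.

- If $B$ has type I, all its annotations generate languages in P.
- If $B$ has type II, the languages of its annotations are, up to equivalence, exactly the tally sets in NP.
- If $B$ has type III, they are, up to equivalence, exactly the sets in NP.
- If $B$ has type IV, they are, up to computable equivalence, exactly the recursively enumerable sets.

The same holds if annotations are restricted to two attributes and two constants.

Together with the two results on tally sets quoted in Section 2, this gives the following criterion.

**Corollary 4.7.** Let $B$ be a backbone without detours. If $\mathrm P\ne\mathrm{NP}$, then $B$ has an NP-hard annotation if, and only if, it has type III. If $B$ has type II, then all its annotations generate languages in P if, and only if, $\mathrm E=\mathrm{NE}$.

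The upper bounds used only that consistency is decidable in polynomial time. So Theorem 4.6 also holds for every extension of our feature theory that keeps this property. On the other hand, the number of attributes cannot be lowered in type III unless P = NP.

**Lemma 4.8.** If $B$ does not have type IV and its annotation $G$ uses one attribute, then $L(G)\in\mathrm P$.

**Proof.** As in Lemma 3.2, we may assume that all trees of the input word have size $O(n)$. A consistent tree is then satisfied in a graph with $O(n)$ nodes, since only the nodes on the paths of its equations are needed.

Each node of this graph starts a unique maximal path. Map the node to $(j,e)$, where $j$ is the length of the path, and $e$ is its last node if that is a constant of $G$, and $*$ otherwise. This map preserves edges and constants if we give the target graph the edges $(j+1,e)\to(j,e)$ and identify each constant $e$ with $(0,e)$. So it preserves all equations.

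We may therefore let the variables range over these $O(n)$ pairs. Bottom-up parsing, with items consisting of a nonterminal, an interval and a pair, takes polynomial time. ∎

## 5 On polynomial bounds

Theorem 4.6 does not say which polynomial is needed in type I. In this section we take up that question for finite automata. Time is measured on a deterministic random access machine.

Call a backbone *strictly regular* if its rules have the forms $X\to aY$ and $X\to\epsilon$, and no rule is repeated. We view nonterminals as states and trees as accepting paths. Such a backbone has type I exactly if no state is forking.

A *link* is a pair of states $X\ne Y$ such that one word $v$ labels paths from $X$ to $X$, from $X$ to $Y$, and from $Y$ to $Y$. A *chain* of length $k\ge0$ is a sequence of links $(X_1,Y_1),\dots,(X_k,Y_k)$ in which each $X_{i+1}$ is reachable from $Y_i$.

**Fact 5.1** ([WS91]; see also [AMR08, Proposition 1]). Consider a finite automaton without $\epsilon$-moves, in which every state lies on an accepting path. If it has no forking state and no chain longer than $k$, then a word of length $n$ has $O((n+1)^k)$ accepting paths.

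As in Definition 3.2, ambiguity matters when it occurs together with a rich nonterminal.

**Definition 5.1.** For a state $Z$, let $k^-(Z)$ be the greatest length of a chain among the states from which $Z$ is reachable. Let $k^+(Z)$ be the greatest length of a chain among the states reachable from $Z$. If $B$ has a rich state, its *degree* $\kappa$ is the maximum of $k^-(Z)+k^+(Z)$ over the rich states $Z$.

**Example.** Take the rules $S\to aX_0$ and $X_k\to\epsilon$, the rules $X_i\to aX_i\mid bX_i$ for $0\le i\le k$, and the rules $X_i\to aX_{i+1}$ for $0\le i<k$. This backbone has type I and degree $k$.

**Lemma 5.2.** Let $B$ be strictly regular, of type I and of degree $\kappa$. There is a bounded set $R$ such that every word of length $n$ outside $R$ has $O(n^\kappa)$ trees.

**Proof.** Suppose a state $Z'$ lies in the same strongly connected component as a rich state $Z$. Go from $Z'$ to $Z$, through $\beta_0$ or $\beta_1$, and back. This gives two loops whose labels are different and equally long. Such words do not commute, so $Z'$ is rich too.

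Let $R_0$ consist of $\epsilon$ and the labels of all paths that avoid rich states. This set is bounded. To see this, apply Lemma 3.1(2) after making every state accepting, which changes no loop.

Let $q$ be the number of states and $\Sigma$ the terminal alphabet. Put $R=\bigcup_{i<q}(R_0\Sigma)^iR_0$, which is bounded. From a word $w\notin R$, repeatedly cut off the shortest prefix that is not in $R_0$. Each piece lies in $R_0\Sigma$, and the process stops only with a remainder in $R_0$. So we obtain at least $q$ pieces.

A path changes component at most $q-1$ times. Every accepting path for $w$ therefore reads one of the first $q$ pieces inside a single component. That piece is not in $R_0$, so the component consists of rich states.

Thus every accepting path is in a rich state $Z$ at one of $q$ positions that depend only on $w$. Fix the position and $Z$. Apply Fact 5.1 to the automaton of paths from $S$ to $Z$, and to the automaton of paths from $Z$ to acceptance. The number of paths is $O(n^{k^-(Z)}\cdot n^{k^+(Z)})=O(n^\kappa)$. ∎

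The lower bound depends on the following hypothesis.

> **(H)** There is no $\delta>0$ such that satisfiability of Boolean circuits with $N$ inputs and description length $s$ can be decided in deterministic time $2^{(1-\delta)N}s^{O(1)}$.

This hypothesis concerns unrestricted circuits. It should not be confused with the exponential time hypotheses for formulas of bounded clause width, whose refutation was announced in 2026 (see [KPS+26]). Part 3 below shows that (H) cannot be avoided. The proof of part 2 splits the inputs into groups in a standard way, as in [PW10].

We say that an algorithm recognizes a language *outside* $R$ if it is correct, and meets its time bound, on all words not in $R$.

**Theorem 5.3.** Let $B$ be a strictly regular backbone of type I and of degree $\kappa\ge1$. Let $R$ be the bounded set of Lemma 5.2.

1. Every annotation of $B$ is recognized outside $R$ in time $O(n^{\kappa+1}\log n)$.
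2. If (H) holds, then $B$ has an annotation with two attributes that is not recognized in time $O(n^{\kappa+1-\varepsilon})$ outside any bounded set, for any $\varepsilon>0$.
3. If (H) fails, and $\kappa$ exceeds a constant independent of $B$, then every annotation of $B$ is recognized outside $R$ in time $O(n^\kappa)$.

**Proof.** (1) A backward pass marks the pairs of a position and a state from which the rest of the word can be accepted. A depth-first search through the marked pairs lists the $O(n^\kappa)$ accepting paths, in time $O(n)$ each. Each is tested for consistency in time $O(n\log n)$.

(2) Fix a rich state $Z$ and two chains that attain $\kappa$. Number their links $(X_1,Y_1),\dots,(X_\kappa,Y_\kappa)$ in order, and let $v_1,\dots,v_\kappa$ be their words. Fix connecting paths that lead from $S$ along the first chain, to $Z$, along the second chain, and to acceptance.

For $x\in\{0,1\}^m$ with $m\ge1$, let $w(x)$ be the word read along this route, with $v_i^m$ between $X_i$ and $Y_i$, and with the label of $\beta_x$ at $Z$. Its length is $c_0+c_1m$ for constants with $c_1\ge1$. As in Lemma 4.5, $x$ can be read from it in linear time.

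For an accepting path of $w(x)$, let $j_i$ be the number of copies of $v_i$, in the block $v_i^m$, after which the path is in state $X_i$. Every tuple in $\{0,\dots,m-1\}^\kappa$ occurs. Indeed, the path may loop $j_i$ times at $X_i$, cross to $Y_i$ on the next copy, and loop there for the remaining copies.

The machine $M$ checks that the yield is some $w(x)$. It reads $x$ and computes the numbers $j_i$ in binary. For a suitable $d$, this takes at most $(d-1)|t|$ steps. Next it parses a prefix of $x$ as a self-delimiting description, of length $s\ge2$, of a circuit with $(\kappa+1)\ell$ inputs. It sets the first $\kappa\ell$ inputs to the lowest $\ell$ bits of $j_1,\dots,j_\kappa$. It tries all values of the last $\ell$ inputs, and accepts if the circuit outputs 1 for one of them. This second phase takes at most $2^\ell s^c$ steps for a constant $c$. Let $G$ be the annotation of Lemma 4.3.

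Suppose that $L(G)$ is recognized in time $O(n^{\kappa+1-\varepsilon})$ outside a bounded set $R'$, where we may assume $\varepsilon<1$. The words of $R'$ have only polynomially many factors of each length. So there is a fixed bit string $z$ such that the label of $\beta_z$ is not such a factor.

Given a circuit, add at most $\kappa$ unused inputs, so that it has $N=(\kappa+1)\ell$ inputs. Let $x$ consist of its description, followed by $z$ and by $2^\ell s^c$ zeros. Then $w(x)\notin R'$. For every tree $t$ of $w(x)$ we have $|t|\ge m\ge2^\ell s^c$. So the second phase has time to finish, and all values of the first $\kappa\ell$ inputs occur in some tree. Hence $w(x)\in L(G)$ if, and only if, the circuit is satisfiable. Building and recognizing $w(x)$ takes time
$$O(m^{\kappa+1-\varepsilon})=2^{(1-\varepsilon/(\kappa+1))N}s^{O(1)},$$
contrary to (H).

(3) Suppose that circuit satisfiability is decidable in time $O(2^{(1-\delta)N}s^c)$, where $0<\delta<1$ and $c\ge1$. Given $w\notin R$, count the accepting continuations from each position and state. From these counts, the $j$-th accepting path in lexicographic order can be computed from $j$ and tested for consistency.

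All of this takes polynomial time, with an exponent independent of the grammar. So we can build, in time $O(n^b)$ for an absolute constant $b$, a circuit with $\kappa\log_2n+O(1)$ inputs that accepts $j$ exactly if the $j$-th path exists and is consistent. Its satisfiability is decided in time $O(n^{(1-\delta)\kappa+bc})$. This is $O(n^\kappa)$ once $\kappa\ge bc/\delta$. ∎

If every pumpable state is rich, as in the example above, then $\kappa$ is simply the length of the longest chain. By Fact 5.1, no exceptional set is then needed in parts 1 and 3.

## 6 Conclusions

Trautwein's example showed that the running times of the two components do not determine the complexity of a unification grammar. We have shown what does determine the possible complexities over a given backbone. It is the way in which detours, ambiguous loops and non-commuting loops occur together in its trees. For context-free backbones whose start symbol occurs in no right-hand side, this leaves four cases. They are the same for every tractable extension of the theory of path equations with two attributes.

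A grammar writer who keeps a backbone of type I can use any such annotations and retain polynomial-time recognition. With a backbone of type III, any general guarantee of tractability must come from restrictions on the annotations, unless P = NP. We have determined exponents only for strictly regular backbones, outside a bounded set and under (H). The exponents for general context-free backbones of type I remain open.

## References

[AMR08] C. Allauzen, M. Mohri and A. Rastogi. General algorithms for testing the ambiguity of finite automata. arXiv:0802.3254, 2008.

[Ber78] P. Berman. Relationship between density and deterministic complexity of NP-complete languages. *ICALP*, 1978.

[Ber82] R. Berwick. Computational complexity and lexical-functional grammar. *American Journal of Computational Linguistics* 8, 1982.

[Boo74] R. Book. Tally languages and complexity classes. *Information and Control* 26, 1974.

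[DKM84] C. Dwork, P. Kanellakis and J. Mitchell. On the sequential nature of unification. *Journal of Logic Programming* 1, 1984.

[DLRW94] P. Devienne, P. Lebègue, J.-C. Routier and J. Würtz. One binary Horn clause is enough. *STACS*, LNCS 775, 1994.

[FW08] D. Feinstein and S. Wintner. Highly constrained unification grammars. *Journal of Logic, Language and Information* 17, 2008.

[GS64] S. Ginsburg and E. Spanier. Bounded ALGOL-like languages. *Transactions of the AMS* 113, 1964.

[Hue76] G. Huet. *Résolution d'équations dans des langages d'ordre 1, 2, …, ω*. Thèse d'État, Université Paris VII, 1976.

[Joh88] M. Johnson. *Attribute-Value Logic and the Theory of Grammar*. CSLI Lecture Notes 16, 1988.

[KPS+26] M. Kundu, F. Panolan, S. Saurabh, J. Xue and M. Zehavi. After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.

[LS62] R. Lyndon and M.-P. Schützenberger. The equation $a^M=b^Nc^P$ in a free group. *Michigan Mathematical Journal* 9, 1962.

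[Mai04] H. Mairson. Linear lambda calculus and PTIME-completeness. *Journal of Functional Programming* 14, 2004.

[MK93] J. Maxwell and R. Kaplan. The interface between phrasal and functional constraints. *Computational Linguistics* 19, 1993.

[PW10] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.

[Smo92] G. Smolka. Feature-constraint logics for unification grammars. *Journal of Logic Programming* 12, 1992.

[Tra95] M. Trautwein. Assessing complexity results in feature theories. arXiv:cmp-lg/9503022, 1995.

[TT95] L. Torenvliet and M. Trautwein. A note on the complexity of restricted attribute-value grammars. arXiv:cmp-lg/9503021, 1995.

[Wic00] K. Wich. Exponential ambiguity of context-free grammars. *Developments in Language Theory 1999*, World Scientific, 2000.

[WK20] J. Wedekind and R. Kaplan. Tractable lexical-functional grammar. *Computational Linguistics* 46, 2020.

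[WS91] A. Weber and H. Seidl. On the degree of ambiguity of finite automata. *Theoretical Computer Science* 88, 1991.
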